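# Which polyhedron should be cut in a bilinear fractional problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** : The cutting plane method of Konno, and its extension by Malivert to bilinear fractional problems, may cut both constraint polyhedra at each iteration or only one. We show that this choice can change exponentially the number of linear programs solved, in either direction, even with a constant denominator. On a first problem with $O(n)$ variables the full algorithm stops at its second iteration, whereas cutting a single polyhedron, whichever it is, requires at least $2^n$ linear programs. On a second one, both one-sided versions stop at their third iteration and the full algorithm requires at least $2^n$ linear programs. Moreover, for every prescribed way of choosing the polyhedra during the first $k$ iterations, there is a problem with $O(nk)$ variables on which this choice leads to termination within $k+3$ iterations and every other choice requires at least $2^n$ linear programs. The last two results concern cuts made at stationary couples, with the usual convention for edges which can be prolonged indefinitely.

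## 1 Introduction

Cuts obtained by prolonging the edges at a vertex go back to Tuy [8] (1964). For bilinear problems over a product of two polyhedra, Konno [5] (1976) computed the prolongations by linear programming and used them to reduce both polyhedra. Vaish & Shetty [9] (1977) and Sherali & Shetty [7] (1980) placed their cuts in one polyhedron, while Alarie, Audet, Jaumard & Savard [1] (2001) exploited the symmetry of the problem and reported numerical tests. In 1998, Malivert [6] extended Konno's method to a ratio of two bilinear functions. He gave it in two forms: his Algorithm 4 cuts both polyhedra, and a simplified version, used for his worked example, leaves one of them untouched.

We ask what is lost by this simplification. A cut in one polyhedron is tested against the other, so reducing the second can only lengthen the prolongations at a given vertex of the first. One may therefore expect the full algorithm to be never much slower. One may also expect the simplified version to be never much slower, provided that the better polyhedron is selected. We prove that both expectations fail by an exponential factor. We also prove that any prescribed order of cutting can be the only efficient one.

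To our knowledge no separation between these versions has been proved before. The closest results of the same nature compare branching with cutting in integer programming (Basu, Conforti, Di Summa & Jiang [3]). Recent hardness results for stationary points, such as [2], concern the local phase of the method. That phase is trivial on our problems, and all the effort goes into proving optimality. Our counting arguments bound the number of generators of a cone nested between two others, an idea familiar from work on nonnegative rank [10, 4]. All our problems have denominator $1$, so the results also concern the bilinear method.

Section 2 describes the algorithm for an arbitrary order of cutting and defines its cost. Section 3 introduces a class of problems whose stationary couples are known at every iteration. In Section 4 we show that cutting both polyhedra can be exponentially better than cutting either one. Section 5 treats a prescribed order. The last section contains an example on which both simplified versions are exponentially better than the full algorithm.

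## 2 The model

The problem of [6] is

$$(\mathcal P)\qquad \min\ F(x,y)=\frac{\phi(x,y)}{\psi(x,y)},\qquad x\in P_1\subset\mathbb R^{n_1},\quad y\in P_2\subset\mathbb R^{n_2},$$

where $\phi,\psi$ are affine in each variable and $\psi>0$ on $P_1\times P_2$. We take the polyhedra bounded and call them *side 1* and *side 2*.

Let $P_1',P_2'$ be the current polyhedra, let $v$ be the best value found so far, and put $G=\phi-v\psi$. A couple $(\bar x,\bar y)$ is *stationary* if $\bar x$ minimizes $F(\cdot,\bar y)$ on $P_1'$ and $\bar y$ minimizes $F(\bar x,\cdot)$ on $P_2'$. The definitions below are given for side 1 and are symmetric for side 2.

For an affine function $f$ of $x$, let $\hat f$ be the linear function with $\hat f(1,x)=f(x)$. A vector $g\in\mathbb R^{n_1+1}$ is *admissible* if $\hat G(g,y)\ge0$ for all $y\in P_2'$. A point $x$ is admissible if $(1,x)$ is.

Let $\bar x$ be an admissible vertex of $P_1'$ whose adjacent vertices are admissible, and let $e_1,\dots,e_m$ be the directions of its edges. One linear program per edge gives

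$$\theta_j=\sup\{\theta\ :\ \bar x+\theta e_j\text{ is admissible}\}\in(0,+\infty].$$

An edge is *infinite* if $\theta_j=+\infty$. A *cut* at $\bar x$ is an affine function $\pi$ such that

$$\pi(\bar x)=0,\qquad \pi(\bar x+e_j)\ge 1/\theta_j\quad(j=1,\dots,m), \tag{2.1}$$

where $1/\infty=0$. At a nondegenerate vertex all these inequalities are taken as equalities, which gives the cut of [5, 6]. At a degenerate vertex we allow any solution of (2.1), subject to one convention: $\pi$ is constant along every infinite edge which is not a linear combination of the other edges. This covers the rule of [6] for degenerate vertices, which is stated there for finite $\theta_j$.

A *schedule* is a sequence $S=(S_1,S_2,\dots)$ of letters from $\{\{1\},\{2\},\{1,2\}\}$.

**Algorithm $A(S)$**

**Step 0** : Set $P_1'=P_1$, $P_2'=P_2$, $v=+\infty$ and $\tau=1$.

**Step 1** : From any couple of vertices of $P_1'\times P_2'$, run the local search of [6] (Algorithms 2 and 3) and update $v$. This gives a stationary couple of vertices which are admissible, as are their adjacent vertices.

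**Step 2** : For each side in $S_\tau$, compute a cut at the corresponding vertex of this couple.

**Step 3** : If one of these cuts satisfies $\pi\le1$ on its polyhedron, stop. Otherwise intersect each polyhedron concerned with $\{\pi\ge1\}$, increase $\tau$ by one and go to Step 1.

The constant schedule $\{1,2\}$ gives Algorithm 4 of [6], which we call the *full algorithm*. The other two constant schedules give the *simplified versions*. A *run* is an execution with any choice of starting vertices, of ties, and of cuts at degenerate vertices.

The *test vectors* of a cut are $(1,\bar x)$, the vectors $(1,\bar x+\theta_je_j)$ for finite edges, and the vectors $(0,e_j)$ for infinite edges. They are all admissible. The *cost* of the cut is their number $m+1$. The cost of a run is the sum of the costs of its cuts, and is infinite if the run does not stop. It is a lower bound for the number of linear or linear fractional programs solved. A cut at a nondegenerate vertex of side 1 costs $n_1+1$, so bounds on the cost become bounds on the number of iterations when no degenerate vertex is met.

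**Proposition 2.1** *If $x\in P_1'$ and $\pi(x)\le1$, then $(1,x)$ is a nonnegative combination of the test vectors. If $x$ and $\bar x$ lie in a common face, only $(1,\bar x)$ and the vectors of the edges of this face are needed.*

**Proof** - Write $x=\bar x+\sum\mu_je_j$ with $\mu_j\ge0$, using only edges of the face. By (2.1), $\sum\mu_j/\theta_j\le\pi(x)\le1$. Give the weight $\mu_j/\theta_j$ to the vector of a finite edge, $\mu_j$ to that of an infinite edge, and $1-\sum\mu_j/\theta_j$ to $(1,\bar x)$. $\square$

## 3 Stationary couples

For $\nu=1,2$ take a polytope $D_\nu$, affine functions $c_\nu$ and $h_\nu$, and a finite family of affine functions $\ell_{\nu\gamma}$. We assume that $\min_{D_\nu}c_\nu=0$, and that $h_\nu$ and all the $\ell_{\nu\gamma}$ are positive on $D_\nu$. With $x=(\xi,p)$ and $y=(\eta,q)$, put

$$\begin{gathered}
F(x,y)=c_1(\xi)+c_2(\eta)+\sum_\gamma q_\gamma\,\ell_{1\gamma}(\xi)+\sum_\gamma p_\gamma\,\ell_{2\gamma}(\eta),\\
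P_1=\{\xi\in D_1,\ 0\le p_\gamma\le h_1(\xi)\},\qquad P_2=\{\eta\in D_2,\ 0\le q_\gamma\le h_2(\eta)\}.
\end{gathered}\tag{3.1}$$

The optimal value is $0$. In all our examples the variables are nonnegative and the origin is feasible, as required in [6].

**Proposition 3.1** *In every run on a problem (3.1), every cut is computed with $v=0$. The current polyhedra have the form (3.1) with $D_\nu$ replaced by a polytope $D_\nu'\subset D_\nu$. At every stationary couple $p=0$, $q=0$, $\xi$ minimizes $c_1$ on $D_1'$, and $\eta$ minimizes $c_2$ on $D_2'$.*

**Proof** - Suppose that the current polyhedra have the stated form. The coefficients of $p$ and $q$ in $F$ are positive, so both vanish at a stationary couple. Stationarity then forces $\xi$ and $\eta$ to minimize $c_1$ and $c_2$. In particular the first stationary couple has value $0$.

Since $h_1>0$, the cone of $P_1'$ at $(\xi,0)$ is the product of the cone of $D_1'$ at $\xi$ with the orthant $p\ge0$. The edges of this orthant are infinite, and none is a linear combination of the other edges. Hence the cut does not involve $p$, and the form is preserved. The same holds for side 2. $\square$

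From now on we identify $\xi$ with $(\xi,0)$ and consider only the edges of $D_1'$. An edge along which $c_1$ and all the $\ell_{1\gamma}$ are nondecreasing is infinite. When $h_2\equiv1$, a point $\xi$ is admissible if and only if

$$c_1(\xi)+\min_{D_2'}c_2+\sum_\gamma\min\{0,\ell_{1\gamma}(\xi)\}\ \ge\ 0. \tag{3.2}$$

The next result describes a situation which the algorithm cannot leave cheaply.

**Proposition 3.2** *Suppose that at the beginning of some iteration the minimizers of $c_1$ on $D_1'$ form a cube $\Phi$, given by $|\zeta_i|\le4n$ in affine coordinates $\zeta_1,\dots,\zeta_n$ of its affine hull. Suppose also that, from then on, every admissible point of this affine hull satisfies $|\zeta_i|\le4n+4$ for all $i$. As long as the subsequent cuts on side 1 have total cost less than $2^n$, some vertex of $\Phi$ satisfies $\pi>1$ for all of them. In particular this vertex stays in $D_1'$, and none of these cuts stops the run.*

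**Proof** - We use induction on the number of cuts. Before each cut, $\Phi\cap D_1'$ is nonempty, so it is the face of $D_1'$ on which $c_1$ is minimal. By Proposition 3.1 the cut is made at a vertex of this face. The edges of the face are finite, because the admissible part of the affine hull is bounded.

Let $a\in\{-1,1\}^n$, and consider the first cut, if any, for which $\pi\le1$ at the vertex $\zeta=4na$. By Proposition 2.1 this vertex is a convex combination of test points lying in the affine hull of $\Phi$. One of these points satisfies $a\cdot\zeta\ge4n^2$. A test point cannot do so for two distinct sign vectors $a$ and $b$, since

$$(a+b)\cdot\zeta\le2(n-1)(4n+4)<8n^2 .$$

Fewer than $2^n$ test points therefore leave at least one vertex with $\pi>1$ for all the cuts. $\square$

## 4 Cutting planes on one polyhedron

**Theorem 4.1** *For every $n\ge1$ there is a symmetric bilinear problem with optimal value $0$, in which $P_1=P_2$ is a simple polytope of dimension $5n+1$ defined by $11n+2$ inequalities, with the following properties.*

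*(a) Every run of the full algorithm stops at its second iteration and meets only nondegenerate vertices.*

*(b) Let $\mathcal G$ be a finite set of vectors such that $\hat F(g,y)\ge0$ for all $g\in\mathcal G$ and $y\in P_2$. If the cone generated by $\mathcal G$ contains $\{1\}\times P_1$, then $|\mathcal G|\ge2^n$.*

*(c) Every run of either simplified version costs at least $2^n$.*

**Proof** - Put $R=8n^2$, $B=40n$ and $T=2R(B-1)$. We use (3.1) with the same data on both sides. The variables of $D$ are $s$ and $u_i,v_i$ for $1\le i\le n$, and

$$D:\qquad 0\le s\le T+R,\qquad 0\le u_i,v_i\le2R,\qquad u_i+v_i\ge s-T+i .$$

The functions are

$$c=\frac sT+\sum_i(u_i+2v_i),\qquad h=B-\frac s{2R},$$

$$\ell_{(1,i)}=u_i+1,\qquad \ell_{(2,i)}=v_i+1,\qquad \ell_{(3,i)}=u_i+v_i-s+T .$$

On $D$ we have $h\ge1/2$ and $\ell_\gamma\ge1$. For fixed $s$ the section of $P_1$ is a product of polygons and intervals. Three constraints of the pair $(u_i,v_i)$ can be tight together only when $s=T-i$. These values are distinct and interior to the range of $s$, so $P_1$ is simple.

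(a) By Proposition 3.1 the first cuts are made at the origin, which is nondegenerate. The edges increasing $u_i$ or $v_i$ are infinite. Along the edge increasing $s$ we have

$$\min_{y\in P_2}F=\frac sT-nB\max\{0,s-T\}.$$

This is positive at $T$ and negative at $T+1$. Both cuts are therefore $s\ge r$, with $T<r<T+1$. After them $h\le1$ on both sides.

The second cuts are made at the nondegenerate vertex $s=r$, $u_i=r-T+i$, $v_i=0$. Its edges in $D'$ are of three kinds.

- One $u_i$ increases. Then $c$ and all the $\ell_\gamma$ are nondecreasing.
- The variable $s$ and all the $u_i$ increase at the same rate. The same conclusion holds.
- One $v_i$ increases and $u_i$ decreases at the same rate. The slope of $F(\cdot,y)$ is $1+q_{(2,i)}-q_{(1,i)}$, which is nonnegative because $q_{(1,i)}\le1$.

All the edges are infinite, so $\pi\equiv0$ and the run stops.

(b) For $a\in\{1,2\}^n$ let $\Gamma_a=\{(a_i,i),(3,i):1\le i\le n\}$. Define $y_a\in P_2$ by $\eta=0$, $q_\gamma=B/2$ on $\Gamma_a$, and $q_\gamma=0$ elsewhere. Since $h(0)=B$, we may move each $q_\gamma$ with $\gamma\in\Gamma_a$ to $0$ or to $B$ without leaving $P_2$. Choosing these moves according to the signs of $\hat\ell_\gamma(g)$, we obtain

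$$\hat F(g,y_a)\ge\frac B2\sum_{\gamma\in\Gamma_a}|\hat\ell_\gamma(g)|\qquad(g\in\mathcal G). \tag{4.1}$$

Consider the affine functions

$$L_a(x)=\frac B4(s-T+2)-F(x,y_a).$$

If $a_i\ne b_i$, then $\Gamma_a\cup\Gamma_b$ contains $(1,i)$, $(2,i)$ and $(3,i)$. Since $\ell_{(1,i)}+\ell_{(2,i)}-\ell_{(3,i)}=s-T+2$, inequality (4.1) gives $\hat L_a(g)+\hat L_b(g)\le0$. Thus each $g\in\mathcal G$ satisfies $\hat L_a(g)>0$ for at most one $a$.

Now define $x_a\in P_1$ by $s=T+R$ and $p=0$, with $(u_i,v_i)=(0,R+i)$ if $a_i=1$ and $(u_i,v_i)=(R+i,0)$ if $a_i=2$. At this point $c\le2+4nR\le5nR$, and

$$F(x_a,y_a)\le5nR+\frac B2\sum_i(1+i)\le5nR+Bn^2=\frac{BR}4 .$$

Hence $L_a(x_a)\ge B/2>0$. As $(1,x_a)$ is a nonnegative combination of elements of $\mathcal G$, some $g\in\mathcal G$ has $\hat L_a(g)>0$. This holds for each of the $2^n$ values of $a$, so $|\mathcal G|\ge2^n$.

(c) Suppose that a run which cuts only side 1 stops. Every point of $P_1$ satisfies $\pi\le1$ for some cut. Apply Proposition 2.1 to the first such cut. It follows that the test vectors of the run form a set $\mathcal G$ as in (b). Side 2 is symmetric. $\square$

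Statement (b) does not refer to the way in which cuts are chosen. The lower bound therefore survives cuts at arbitrary vertices, subdivision into cones, and negative edge extensions such as those of [7], which correspond to vectors $g$ with a negative first coordinate. It also holds with $F+\varepsilon$ in place of $F$ for $0\le\varepsilon<20n$, because $L_a(x_a)\ge20n$.

## 5 Cutting planes in a prescribed order

**Theorem 5.1** *Let $n,k\ge1$ and let $W=(W_1,\dots,W_k)$ be any word in the letters $\{1\},\{2\},\{1,2\}$. There is a bilinear problem with $O(nk)$ variables and constraints, and with rational coefficients of length polynomial in $k$ and $\log n$, such that:*

*(a) if $S$ begins with $W$, every run of $A(S)$ stops within $k+3$ iterations and cuts only at nondegenerate vertices;*

*(b) if $S$ does not begin with $W$, every run of $A(S)$ costs at least $2^n$.*

Each side will have a coordinate $s$, and the cheap cuts will have the form $s\ge r$. The value of $r$ depends slightly on the progress of the other side, and so it records the order of the cuts. At the values produced by a wrong order we place cubes to which Proposition 3.2 applies. We begin with a process on numbers which describes these values.

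Let $k_\nu$ be the number of letters of $W$ containing $\nu$. Put

$$K_\nu=k_\nu+1,\qquad M=8k+16,\qquad \lambda_i(\sigma)=i+\frac{i+1+\sigma}{M}.$$

In the *ideal process* each side has an *index* and a *position*, both initially $0$. Suppose that the schedule cuts side $\nu$ when its index is $i$.

- If $i<K_\nu$, the index becomes $i+1$ and the position becomes $\lambda_{i+1}(\sigma)$. Here $\sigma$ is the position of the other side at the beginning of the iteration. We call $\sigma$ the *source* of the new position.
- If $i=K_\nu$, the process ends.

For $1\le i\le k+1$ and $0\le\sigma\le k+2$ we have $i+2/M\le\lambda_i(\sigma)\le i+1/4$. Thus a nonzero position determines its index and its source. Since $K_1+K_2\le2k+2$, every position is an integer multiple of

$$\Delta=M^{-(2k+2)} .$$

If $S$ begins with $W$, the process ends within $k+3$ iterations, because some side is cut twice during iterations $k+1$, $k+2$, $k+3$. A position is *good* for side $\nu$ if this side takes it under some schedule beginning with $W$.

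We now add one rule. A side which reaches a position that is not good becomes *frozen*: further cuts on it change nothing and do not end the process. This rule has no effect on schedules beginning with $W$. Let $T_\nu$ be the set of positions at which side $\nu$ can be frozen.

**Proposition 5.2** *If $S$ does not begin with $W$, the ideal process never ends. Moreover $|T_\nu|\le6k$.*

**Proof** - A position whose source is not good is itself not good. Suppose that one side is frozen while the other side $\nu$ has index at most $k_\nu$. The next cut on side $\nu$, if there is one, then freezes it, and the process never ends. It therefore suffices to reach this situation, or one in which both sides are frozen.

Let $\tau\le k$ be the first iteration with $S_\tau\ne W_\tau$, and let $j_1,j_2$ be the indices just before it. Up to exchanging the sides, there are two cases.

*First case: $1\in S_\tau$ and $W_\tau=\{2\}$.* Under a schedule beginning with $W$, the position of index $j_1+1$ on side 1 has a source of index at least $j_2+1$. Here its source has index $j_2$, so side 1 is frozen. Side 2 has index at most $j_2+1\le k_2$.

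*Second case: $S_\tau=\{1\}$ and $W_\tau=\{1,2\}$.* The indices become $j_1+1\le k_1$ and $j_2<k_2$. A good position of index $j_1+2$ on side 1 has a source of index at least $j_2+1$. A good position of index $j_2+1$ on side 2 has a source of index $j_1$. Hence every side cut at iteration $\tau+1$ is frozen, and a side which is not cut keeps its index.

In both cases the position at which a given side can be frozen is determined by $\tau$, $S_\tau$ and $S_{\tau+1}$. This leaves at most $k\cdot2\cdot3$ possibilities. $\square$

We now define the problem. Put

$$N=4n,\quad \Lambda=\frac{N+3}{\Delta},\quad \omega=\frac1{4\Lambda},\quad U=3\Lambda(k+2),\quad \varepsilon=\frac{\omega}{14knU},$$

$$f_j(s)=js-\frac{j(j+1)}2,\qquad \delta_t(s)=\Lambda(s-t).$$

Note that $f_j(s)-f_{j-1}(s)=s-j$. The variables of $D_\nu$ are $s$, $z$ and, for each $t\in T_\nu$, a block of $n$ pairs $(u,v)$. The constraints on $s$ and $z$ are

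$$0\le s\le k+2,\qquad z\le U,\qquad z\ge f_j(s)\quad(0\le j\le K_\nu).$$

Each pair of the block $t$ satisfies

$$u,v\ge0,\qquad u,v\ge\delta_t(s),\qquad |u-v|\le N,\qquad N+1+\delta_t(s)\le u+v\le U. \tag{5.1}$$

We use (3.1) with $h_\nu\equiv1$ and

$$c_\nu=s+\varepsilon\Big(z+\sum(u+v)\Big),$$

where the sum runs over all the pairs. The functions $\ell_{\nu\gamma}$ are $1+(M+1)g$, where $g$ runs through the functions $z-f_j(s)$ for $1\le j\le K_\nu$ and through all the variables $u$ and $v$.

For each $s\in[0,k+2]$ the section of $D_\nu$ is nonempty, and the sections shrink as $s$ increases. There are at most $6kn$ pairs, so

$$s\le c_\nu\le s+\omega/2\quad\text{on }D_\nu. \tag{5.2}$$

Under the constraints (5.1), the minimizers of $u+v$ are as follows.

| Value of $\delta=\delta_t(s)$ | Minimizers of $u+v$ |
|---|---|
| $\delta\le-(N+2)$ | the point $(0,0)$, with exactly two tight constraints |
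| $-1/4\le\delta\le1/4$ | the segment $u+v=N+1+\delta$, $-N\le u-v\le N$ |
| $\delta\ge N+2$ | the point $(\delta,\delta)$, with exactly two tight constraints |

Suppose that $s$ is within $\omega$ of a position $\sigma$. The second line applies to the block $t=\sigma$, if there is such a block. The first or third line applies to every other block, since $|t-\sigma|\ge\Delta$. In particular the origin is feasible.

**Proposition 5.3** *Let $\sigma_1,\sigma_2$ be positions of the two sides, and let $i$ be the index of $\sigma_1$. Let $r_\nu$ be the least value of $s$ on $D_\nu'$. Suppose that $|r_\nu-\sigma_\nu|\le\omega$ for $\nu=1,2$, and that $D_1'=D_1\cap\{s\ge r_1\}$.*

*(i) If $\sigma_1$ is good and $i<K_1$, a cut on side 1 is made at a nondegenerate vertex. It is $s\ge r$, with $|r-\lambda_{i+1}(\sigma_2)|\le\omega$.*

*(ii) If $\sigma_1$ is good and $i=K_1$, a cut on side 1 is made at a nondegenerate vertex and stops the run.*

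*(iii) If $\sigma_1\in T_1$, the hypotheses of Proposition 3.2 hold with a cube contained in $\{s=r_1\}$.*

*The same statements hold with the sides exchanged.*

**Proof** - We have $r_1<i+1/2$, and $r_1>i$ when $i\ge1$. Every minimizer of $c_1$ on $D_1'$ has $s=r_1$ and $z=f_i(r_1)$, and minimizes $u+v$ in each pair. Only one constraint on $z$ is tight there.

Suppose first that $\sigma_1$ is good, so that $\sigma_1\notin T_1$. By the table the minimizer is unique and is a nondegenerate vertex. All its edges but one keep $s$ fixed and increase a single variable $z$, $u$ or $v$. These edges are infinite. On the remaining edge $s$ increases and $z=f_i(s)$, while each pair stays equal to $(0,0)$ or to $(\delta_t(s),\delta_t(s))$.

If $i=K_1$, then $c_1$ and all the $\ell_{1\gamma}$ are nondecreasing on this edge too. Hence $\pi\equiv0$, which proves (ii).

Let $i<K_1$, and prolong this edge over $r_1\le s\le i+3/2$. On this range $f_i\ge f_j$ for every $j\ne i+1$. The quantities $z$ and $u+v$ stay in $[0,U]$, so (5.2) remains true. The left side of (3.2) therefore equals

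$$s+r_2+\kappa(s)+\min\{0,\ 1-(M+1)(s-i-1)\},\qquad 0\le\kappa(s)\le\omega .$$

It is positive at $s=i+1$. At $s=i+3/2$ it is at most $2k+6-(M+1)/2$, which is negative. The admissible part of the ray thus ends at a value $r$ between these two, and

$$M(r-i-1)=i+2+r_2+\kappa(r).$$

It follows that $|r-\lambda_{i+1}(\sigma_2)|\le2\omega/M\le\omega$. The cut is constant along all the other edges, so it is $s\ge r$. This proves (i).

Finally let $\sigma_1\in T_1$. By the table the minimizers form a cube. Its coordinates are the differences $\zeta=u-v\in[-4n,4n]$ of the $n$ pairs of the block $\sigma_1$. On its affine hull $c_1$ is a constant at most $k+3$, and $c_2\le k+3$ on $D_2$. At an admissible point of this hull, (3.2) therefore gives

$$1+(M+1)\min\{u,v\}\ge-(2k+6)$$

for each pair of the block. Hence $\min\{u,v\}\ge-1$, and

$$|\zeta|=u+v-2\min\{u,v\}\le N+\tfrac54+2\le4n+4 .$$

This estimate does not depend on later cuts on side 2, which proves (iii). $\square$

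**Proof of Theorem 5.1** - We compare a run with the ideal process for the same schedule. The invariant has two parts.

- On each side, the least value $r_\nu$ of $s$ is within $\omega$ of the ideal position.
- On each side which is not frozen, $D_\nu'=D_\nu\cap\{s\ge r_\nu\}$.

This holds initially. By Proposition 5.3 (i), a cut on a side which is not frozen and has index less than $K_\nu$ preserves the invariant. Such a cut does not stop the run, since $r<k+2$.

If $S$ begins with $W$, no side is ever frozen. The ideal process ends within $k+3$ iterations, and by (ii) the run stops at the same iteration. This proves (a).

Suppose that $S$ does not begin with $W$, and follow the run as long as its cost is less than $2^n$. When a side becomes frozen, (iii) applies to it. By Proposition 3.2, later cuts on that side neither stop the run nor change $r_\nu$, so the invariant is preserved. By Proposition 5.2, a side which is not frozen is never cut at index $K_\nu$. Hence the run cannot stop with a cost less than $2^n$, which proves (b).

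The bounds on the size of the problem follow from $|T_\nu|\le6k$ and from the formulas for the constants. $\square$

**Corollary 5.4** *For any family of fewer than $3^n$ schedules, there is a bilinear problem with $O(n^2)$ variables and constraints on which every run of each of them costs at least $2^n$, whereas another schedule stops within $n+3$ iterations.*

**Proof** - Apply Theorem 5.1 with $k=n$ to a word with which no schedule of the family begins. $\square$

Thus running the full algorithm and both simplified versions in parallel does not come within a polynomial factor of the best schedule.

## 6 An example

In Theorem 5.1 only one beginning is efficient. We end with a symmetric problem on which *both* simplified versions beat the full algorithm.

We use (3.1) with the same data on both sides and $h\equiv1$. The variables of $D$ are $s$, $z$ and $u_i,v_i$ for $1\le i\le n$. The constraints are

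$$0\le s\le16,\qquad \max\{0,\ s-1,\ 2s-6\}\le z\le27,$$

$$u_i,v_i\ge0,\qquad |u_i-v_i|\le4n,\qquad (4n+1)(s-14)\le u_i+v_i\le3(4n+1).$$

Let $c=s+z+\sum(u_i+v_i)$, which is at most $C=43+3n(4n+1)$ on $D$. The functions $\ell_\gamma$ are

$$4(z-2s+7),\qquad 1+(2C+1)u_i,\qquad 1+(2C+1)v_i .$$

Each side has $4n+3$ variables, and all the coefficients are integers of magnitude $O(n^2)$.

**Proposition 6.1** *On this problem, every run of either simplified version stops at its third iteration, and every run of the full algorithm costs at least $2^n$.*

**Proof** - For $r\in\{0,4,23/2\}$, the minimizer of $c$ on $D\cap\{s\ge r\}$ is a nondegenerate vertex with $u=v=0$. Its edges increasing $z$, $u_i$ or $v_i$ are infinite. Only the edge increasing $s$ has to be examined.

At the first iteration this edge has $z=0$, and (3.2) reads

$$s+\min\{0,28-8s\}\ge0 .$$

The first cut is $s\ge4$ in every version.

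The second cut is made at $(s,z)=(4,3)$, where $c=7$, and the edge is $z=s-1$. If $m$ is the least value of $c$ on the other side, (3.2) reads

$$2s-1+m+\min\{0,24-4s\}\ge0 .$$

The second cut is therefore $s\ge(23+m)/2$.

In a simplified version $m=0$. The third cut is made at $(s,z)=(23/2,17)$. Along the edge $z=2s-6$, the function $c$ increases and all the $\ell_\gamma$ are constant. Every edge is thus infinite, and the run stops.

In the full algorithm $m=7$, so both second cuts are $s\ge15$. On each side the minimizers of $c$ now form the cube

$$s=15,\qquad z=24,\qquad u_i+v_i=4n+1,\qquad |u_i-v_i|\le4n .$$

At an admissible point of its affine hull, (3.2) gives $u_i,v_i\ge-1$, and hence $|u_i-v_i|\le4n+3$. Proposition 3.2 applies to both sides, so the run costs at least $2^n$. $\square$

| Version | First cut | Second cut | Outcome |
|---|---|---|---|
| Simplified, either side | $s\ge4$ | $s\ge23/2$ | stops at iteration 3 |
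| Full | $s\ge4$ | $s\ge15$ | cost at least $2^n$ |

The second cut of the full algorithm is made at the same vertex as that of a simplified version. It is parallel to it and strictly deeper. The extra depth removes the point from which a single cut would have completed the proof of optimality.
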